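# A Short Proof of Linear Convergence for Infeasible Interior-Point Algorithms from Arbitrary Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interior-point method that is to be warm-started needs a convergence theory that accepts the starting point as given. Billups and Ferris proved that Zhang's algorithm converges Q-linearly, from any strictly positive point, on every feasible monotone horizontal linear complementarity problem. We give a short proof of this theorem, with an explicit rate. The proof compares the endpoint of the full Newton step with a solution, and a single chain of inequalities then bounds each component of the step by a fixed multiple of the corresponding variable. We also apply the argument to Wright's algorithm and to box-constrained problems.

## 1 Introduction

When a sequence of related problems is solved, the answer to one is a natural starting point for the next. Infeasible interior-point methods can use such a point once it is made strictly positive. Zhang's proof of global Q-linear convergence [Zha94], however, requires the starting point to dominate some solution of the linear equations. Billups and Ferris removed this requirement in [BF93, Theorem 2.8]; see also the journal article [BF96]. The proof in [BF93] introduces an auxiliary sequence, establishes five lemmas, splits the indices into three classes, and then refers to Zhang for the steplength analysis.

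Other infeasible methods have also been analyzed from arbitrary positive points; see, for example, [PS97]. The simplest earlier argument we know is the one presented for linear programming in [Wri97, Chapter 6], which builds on [KMM93, Miz94, Zha94] and carries over to monotone problems. It has three stages. First, the size of the iterate is bounded by comparison with a convex combination of the starting point and a solution. Second, the Newton direction is shifted to make its equations homogeneous and is diagonally scaled. The Euclidean norms of the shifted direction and of the shift are then estimated and recombined. Third, these norms are converted into a steplength. The same decomposition is still in use; see [LY26, Lemmas 4.4–4.9].

We keep the convex combination of the first stage, and our steplength calculation is of the standard kind. Our contribution is to replace the second stage by the single chain (6) below. The endpoint of the full Newton step already satisfies the linear equations, so monotonicity applies to it directly. No shift, scaling matrix or Euclidean norm estimate is needed. The resulting bound is componentwise, which also shortens the third stage, since positivity of the new point is immediate.

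Section 2 contains the whole proof of the main theorem. Its only outside ingredient is the existence of a solution, which [BF93] also quotes. The remaining sections are supplements. Section 3 proves global Q-linear convergence of Wright's algorithm and, given a strictly complementary solution, local convergence of every Q-order below two. We do not recover the Q-quadratic rate stated in [BF93]: an example shows that it fails for the algorithm specified in Section 3. Section 4 treats box constraints.

Inequalities and absolute values of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. Iteration indices are superscripts on vectors and subscripts on scalars. We drop them from vectors, and from $\mu$, when discussing a single iteration.

## 2 Zhang's Algorithm for Monotone Horizontal Complementarity Problems

Let $M,N\in\mathbb R^{n\times n}$ and $h\in\mathbb R^n$, and write $r(x,y):=Mx+Ny-h$. The problem is

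$$\text{(HLCP)}\qquad\text{find }(x,y)\ge0\text{ with }r(x,y)=0\text{ and }x^\top y=0 .$$

We use the two assumptions of [BF93, Theorem 2.8].

**Assumption 2.1** *If $r(x,y)=r(x',y')=0$, then $(x-x')^\top(y-y')\ge0$.*

**Assumption 2.2** *Some $(x,y)\ge0$ satisfies $r(x,y)=0$.*

Under these assumptions (HLCP) has a solution [Gül92, Theorem 3.1]. Fix any solution $(x^*,y^*)$. Since $r$ is affine, Assumption 2.1 extends by translation to any two points with equal residuals:

$$r(x,y)=r(x',y')\quad\Longrightarrow\quad x'^\top y+y'^\top x\le x^\top y+x'^\top y'. \tag{1}$$

At a point $(x,y)>0$, put $\mu:=x^\top y/n$. The Newton direction with centering parameter $\sigma_k$ is defined by

$$M\Delta x+N\Delta y=-r(x,y),\qquad y_i\Delta x_i+x_i\Delta y_i=\sigma_k\mu-x_iy_i\quad(i=1,\dots,n). \tag{2}$$

This square system is nonsingular. Indeed, a solution of the homogeneous system satisfies $0\le\Delta x^\top\Delta y=-\sum_i y_i\Delta x_i^2/x_i$, and so vanishes.

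The merit function is $\phi(x,y):=x^\top y+\|r(x,y)\|$. Write $x(\alpha):=x+\alpha\Delta x$ and $y(\alpha):=y+\alpha\Delta y$, and let $\mu(\alpha)$ and $\phi(\alpha)$ be the values of $\mu$ and $\phi$ at this point. A step of length $\alpha$ multiplies the residual by $1-\alpha$. Hence the iterates below satisfy $r(x^k,y^k)=\nu_kr(x^0,y^0)$, where $\nu_k:=\prod_{j<k}(1-\alpha_j)$.

**Algorithm 1 (Zhang).** Given $(x^0,y^0)>0$, take $\gamma\in(0,1)$ with $x_i^0y_i^0\ge\gamma\mu_0$ for all $i$. For $k=0,1,\dots$, choose $\sigma_k\in[0,1)$, solve (2) at $(x^k,y^k)$, and move to $(x(\alpha_k),y(\alpha_k))$, where $\alpha_k$ minimizes $\phi(\alpha)$ subject to

$$\alpha\in[0,1],\qquad (x(\alpha),y(\alpha))>0, \tag{3a}$$

$$\mu(\alpha)\ge(1-\alpha)\nu_k\mu_0, \tag{3b}$$

$$x_i(\alpha)y_i(\alpha)\ge\gamma\mu(\alpha)\quad(i=1,\dots,n). \tag{3c}$$

If the minimum is not attained, it is approached at a point with a zero component. There (3c) forces $\mu(\alpha)=0$, and (3b) then forces a zero residual. That point is a solution, so we move to it and stop.

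Because the starting point is strictly positive, there is a number $\rho\ge1$ with

$$(x^*,y^*)\le\rho\,(x^0,y^0).$$

The first lemma bounds the Newton direction in terms of $\rho$. For Algorithm 1 we need only $\beta=1$; smaller values are used in Section 3.

**Lemma 2.3** *Let $(x,y)>0$, $\nu,\sigma_k\in[0,1]$ and $\beta,\gamma\in(0,1]$. Suppose that*

$$r(x,y)=\nu\,r(x^0,y^0),\qquad \mu\ge\beta\nu\mu_0,\qquad x_iy_i\ge\gamma\mu\ \text{ for all }i. \tag{4}$$

*Then $|\Delta x|\le Tx$ and $|\Delta y|\le Ty$, where $T:=5n\rho^2/(\beta\gamma)$.*

**Proof** The point $(\bar x,\bar y):=\nu(x^0,y^0)+(1-\nu)(x^*,y^*)$ has the same residual as $(x,y)$, and it lies between $(x^*,y^*)/\rho$ and $\rho(x^0,y^0)$. For each $i$, one of $x_i^*,y_i^*$ is zero, so $\bar x_i\bar y_i\le\rho\nu x_i^0y_i^0$. Thus, by (1) and (4),

$$x^{*\top}y+y^{*\top}x\le\rho(\bar x^\top y+\bar y^\top x)\le\rho(n\mu+\rho\nu n\mu_0)\le\frac{2\rho^2}{\beta}\,n\mu. \tag{5}$$

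Now let $(x^+,y^+):=(x+\Delta x,y+\Delta y)$. By (2), this point has zero residual, and

$$y_ix_i^++x_iy_i^+=x_iy_i+\sigma_k\mu .$$

Let $t>0$ be the largest of the $2n$ ratios $|x_i^+|/x_i$ and $|y_i^+|/y_i$. By symmetry, assume that it is one of the former. Multiplying the last equation by $p_i:=x_i^+/x_i$ gives

$$x_i^+y_i^+=p_i(x_iy_i+\sigma_k\mu)-p_i^2x_iy_i .$$

Therefore

$$-\frac{2\rho^2}{\beta}\,n\mu t\ \le\ x^{*\top}y^++y^{*\top}x^+\ \le\ x^{+\top}y^+\ \le\ 2n\mu t-\gamma\mu t^2. \tag{6}$$

The first inequality follows from (5) and $(x^+,y^+)\ge-t(x,y)$. The second is (1) applied to $(x^+,y^+)$ and $(x^*,y^*)$. The third is the preceding identity summed over $i$, keeping only a term with $|p_i|=t$ from $\sum_i p_i^2x_iy_i$.

Dividing (6) by $\mu t$ gives $t\le4n\rho^2/(\beta\gamma)$, and so $1+t\le T$. □

The second lemma turns such a bound into an acceptable step.

**Lemma 2.4** *Let $(x,y)>0$ satisfy $x_iy_i\ge\gamma\mu$ for all $i$, where $\gamma\in(0,1)$, and let $0<\sigma\le\sigma_k\le1/2$. Suppose that $|\Delta x|\le Tx$ and $|\Delta y|\le Ty$ with $T\ge1$. Then $\alpha:=(1-\gamma)\sigma/(2T^2)$ satisfies (3a), (3c) and*

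$$\mu(\alpha)\ge(1-\alpha)\mu,\qquad\phi(\alpha)\le(1-\alpha/4)\,\phi(x,y).$$

**Proof** Put $\epsilon:=\alpha T^2=(1-\gamma)\sigma/2$. Then $\alpha\le\alpha T\le\epsilon\le1/4$, which gives (3a). By (2),

$$\bigl|x_i(\alpha)y_i(\alpha)-(1-\alpha)x_iy_i-\alpha\sigma_k\mu\bigr|=\alpha^2|\Delta x_i\Delta y_i|\le\alpha\epsilon\,x_iy_i. \tag{7}$$

Averaging over $i$, and using $\epsilon\le\sigma_k$ and $\sigma_k+\epsilon\le3/4$, we get

$$(1-\alpha)\mu\le\mu(\alpha)\le(1-\alpha+\alpha\sigma_k+\alpha\epsilon)\mu\le(1-\alpha/4)\mu .$$

The residual is multiplied by $1-\alpha$, so the bound on $\phi(\alpha)$ follows. Finally, (7) gives $x_i(\alpha)y_i(\alpha)\ge(1-\alpha-\alpha\epsilon)\gamma\mu+\alpha\sigma_k\mu$. Hence

$$x_i(\alpha)y_i(\alpha)-\gamma\mu(\alpha)\ge\alpha\mu\bigl((1-\gamma)\sigma_k-2\gamma\epsilon\bigr)\ge0.\qquad\square$$

We can now prove the theorem of Billups and Ferris. We write $\phi_k:=\phi(x^k,y^k)$.

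**Theorem 2.5** *Under Assumptions 2.1–2.2, let Algorithm 1 be run from any $(x^0,y^0)>0$ with $0<\sigma\le\sigma_k\le1/2$. Then, at every iteration,*

$$\phi_{k+1}\le(1-\delta)\phi_k,\qquad\delta:=\frac{\sigma(1-\gamma)\gamma^2}{200\,n^2\rho^4}.$$

**Proof** By (3), each iterate satisfies (4) with $\nu=\nu_k$ and $\beta=1$. Lemma 2.3 therefore allows us to apply Lemma 2.4 with $T=5n\rho^2/\gamma$. The resulting steplength is $\alpha=4\delta$. It also satisfies (3b), because $\mu_k\ge\nu_k\mu_0$. Since $\alpha_k$ is a minimizer, $\phi_{k+1}\le\phi(\alpha)\le(1-\delta)\phi_k$. □

## 3 Wright's Algorithm with Safe and Fast Steps

Wright [Wri94] accelerated Algorithm 1 for the standard problem, in which $N=-I$. We allow general $N$ and retain Assumptions 2.1–2.2. The steplength now minimizes $\phi(\alpha)$ subject to (3a) and

$$\mu(\alpha)\ge(1-\beta_k)(1-\alpha)\mu_k,\qquad x_i(\alpha)y_i(\alpha)\ge\gamma_k\mu(\alpha)\quad(i=1,\dots,n), \tag{8}$$

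with the same stopping convention as before. The report [BF93] prints the first constraint in two inconsistent forms, with $\nu_k\mu_0$ in its (19c) and with $\mu_k$ in its (36c). We use the latter, which is the form that gives rise to the infinite product in its Lemma 3.4.

**Algorithm 2 (Wright).** Take $\gamma,\sigma\in(0,1/2)$, $\tau\in(0,\gamma)$, $\bar\phi>0$, and $(x^0,y^0)>0$ with $x_i^0y_i^0\ge2\gamma\mu_0$ for all $i$. At iteration $k$, let $b_k:=\gamma^{j+1}$, where $j$ is the number of fast steps accepted so far.

1. If $\phi_k\le\bar\phi$, compute a *fast* step with $\sigma_k=\mu_k$, $\beta_k=b_k$ and $\gamma_k=\gamma+\gamma b_k$. Accept it if it reduces the merit function to at most $\tau\phi_k$.
2. If no fast step is accepted, take a *safe* step with $\sigma_k\in[\sigma,1/2]$, $\beta_k=0$ and $\gamma_k=\gamma+b_k$.

By induction, the iterates satisfy $x_i^ky_i^k\ge(\gamma+b_k)\mu_k$. They also satisfy (4) with $\nu=\nu_k$ and $\beta:=\prod_{j\ge1}(1-\gamma^j)>0$. The following result is [BF93, Theorem 3.6].

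**Theorem 3.1** *Under Assumptions 2.1–2.2, there is a $\delta\in(0,1)$ such that every iteration of Algorithm 2 satisfies $\phi_{k+1}\le(1-\delta)\phi_k$.*

**Proof** Take $T$ from Lemma 2.3 and set $\delta:=(1-2\gamma)\sigma/(8T^2)$. For a safe step, apply Lemma 2.4 with $\gamma_k\le2\gamma$ in place of $\gamma$. For a fast step, note that $\tau<1/2<1-\delta$. □

For the local analysis, suppose that the algorithm does not stop. The next estimate is of the type proved in [YA93, Wri94], and the exchange of variables in its proof is taken from [BG96]. All $O(\cdot)$ constants are independent of $k$.

**Lemma 3.2** *Suppose also that some solution has $x^*+y^*>0$. Then, as $k\to\infty$, the fast direction satisfies $\Delta x_i\Delta y_i=O(\mu^2)$.*

**Proof** Use this solution in Lemma 2.3, which applies as soon as $\mu\le1$. Exchanging $x_i$ with $y_i$ where necessary, along with the corresponding columns of $M$ and $N$, we may assume $x^*>0$ and $y^*=0$.

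By (5), $y=O(\mu)$. Hence $\Delta y=O(\mu)$ and $1/x_i\le y_i/(\gamma\mu)=O(1)$. The residual is $O(\mu)$ by (4), so $M\Delta x=O(\mu)$. Applying the pseudoinverse of $M$, we obtain $d=O(\mu)$ with $M(\Delta x-d)=0$.

For every real $s$, the point $(x^*+s(\Delta x-d),0)$ has zero residual. Comparing it with $(x^+,y^+)$ in (1) and letting $s\to\pm\infty$ gives $(\Delta x-d)^\top y^+=0$. Put $a_i:=\Delta x_i/x_i$. Since $x_iy_i^+=\mu^2-x_iy_ia_i$, this equation reads

$$\sum_i(a_i-d_i/x_i)(\mu^2-x_iy_ia_i)=0 .$$

Thus $\gamma\mu\|a\|^2\le O(\mu^2)\|a\|+O(\mu^3)$, so $a=O(\mu)$. Finally, $|\Delta x_i\Delta y_i|\le|a_i|\,Tx_iy_i=O(\mu^2)$. □

**Theorem 3.3** *Suppose that Assumptions 2.1–2.2 hold, that a strictly complementary solution exists, and that Algorithm 2 does not stop. Then all but finitely many steps are fast, and for every $\epsilon>0$,*

$$\phi_{k+1}=O(\phi_k^{2-\epsilon}),\qquad\mu_{k+1}=O(\mu_k^{2-\epsilon}).$$

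**Proof** By Lemma 3.2, there is a $C>0$ such that, for large $k$ and all $\alpha\in[0,1]$, the fast direction satisfies

$$|x_i(\alpha)y_i(\alpha)-(1-\alpha)x_iy_i|\le C\mu^2\le\theta b\mu/4,\qquad\text{where } b:=b_k,\quad\theta:=4C\phi_k/b .$$

Each iteration multiplies $\theta$ by at most $\max(1-\delta,\tau/\gamma)<1$, so $\theta\to0$.

On $[0,1-\theta]$ the products $x_i(\alpha)y_i(\alpha)$ are at least $\theta\mu(\gamma-b/4)>0$, so (3a) holds at $\alpha=1-\theta$. At this steplength,

$$|\mu(\alpha)-\theta\mu|\le\theta b\mu/4,\qquad x_i(\alpha)y_i(\alpha)\ge\theta\mu(\gamma+3b/4)\ge\gamma_k\mu(\alpha).$$

Hence (8) holds and $\phi(\alpha)\le2\theta\phi_k$. The fast step is therefore accepted for all large $k$, and $\phi_{k+1}\le2\theta\phi_k\le8C\gamma^{-k-1}\phi_k^2$.

Since $\phi_{k+1}/\phi_k\to0$, we have $\gamma^{-k}\phi_k^\epsilon\to0$, which proves the claim for $\phi_k$. The claim for $\mu_k$ follows because $\mu_k\le\phi_k=O(\mu_k)$ by (4). □

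Theorems 3.9 and 4.6 of [BF93] assert this result with $\epsilon=0$, whereas Wright's published paper [Wri94] claims only a subquadratic rate. The stronger assertion is false for Algorithm 2, even on a strictly feasible problem.

**Example 3.4** Let $n=1$, $M=0$ and $N=h=-1$, so that $r=1-y$ and the solution is $(0,1)$. Take $\gamma=1/4$, $\tau=1/8$, $\bar\phi=1$ and $(x^0,y^0)=(1/256,63/64)$. We show that the inequalities $0<4\mu\le r\le b_k/16$, which hold initially, persist and force every step to be fast.

Solving (2) with $\sigma_k=\mu$ gives

$$\mu(\alpha)=\mu\,(1-\alpha+\alpha\mu-\alpha^2cr),\qquad c:=(1-\mu y)/y^2\in[1,2].$$

Thus $\phi(\alpha)$ is decreasing on $[0,1]$, and the constraints reduce to $b_k(1-\alpha)\ge\alpha^2cr-\alpha\mu$. This holds at $\alpha=1-2r/b_k\ge7/8$, and its right side is at least $r/4$ on $[7/8,1]$. Consequently

$$\frac{r}{4b_k}\le1-\alpha_k\le\frac{2r}{b_k}\le\frac18,\qquad\mu(\alpha_k)\le(1-\alpha_k)\mu .$$

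So the step is accepted and the inequalities persist. Since $\phi_k\le2r$ and $b_k=4^{-k-1}$, we obtain $\phi_{k+1}\ge(1-\alpha_k)r\ge4^{k-1}\phi_k^2$ for every $k$.

## 4 Algorithm for Problems with Box Constraints

Let $M\in\mathbb R^{n\times n}$ be positive semidefinite and $q\in\mathbb R^n$. Consider bounds $l\le z\le u$, with at least one finite bound for each index. The box-constrained problem asks for such a $z$ and for $w,v\ge0$ with $w-v=Mz+q$, where $w_i$ is complementary to $z_i-l_i$ and $v_i$ to $u_i-z_i$. The multiplier of an infinite bound is fixed at zero.

Suppose that $m$ indices have two finite bounds. Collect the $n+m$ finite slacks in $x$ and their multipliers in $y$. The equations $w-v=Mz+q$, together with the $m$ equations fixing the sum of two opposite slacks, define an instance of (HLCP). It satisfies Assumption 2.1, since any two solutions of these equations obey

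$$(x-x')^\top(y-y')=(z-z')^\top M(z-z')\ge0 .$$

Up to exchanging the members of some pairs, this is the reformulation in [BF93, Section 4]. The box-constrained algorithm given there is Algorithm 2 applied to it, provided all averages are taken over the $n+m$ pairs. Theorems 3.1 and 3.3 therefore give the following.

**Corollary 4.1** *Suppose that $M$ is positive semidefinite and the box-constrained problem is feasible. Start Algorithm 2 with positive slacks and multipliers, and with $\gamma$ small enough for its initial condition. Then the merit function converges to zero globally and Q-linearly. If a strictly complementary solution exists and the algorithm does not stop, the convergence has every Q-order below two.*

## 5 Summary and Conclusions

The theorem of Billups and Ferris follows from two applications of monotonicity, (5) and (6), and one trial steplength. The rate in Theorem 2.5 depends on the starting point only through its centrality $\gamma$ and the factor $\rho$ by which it underestimates a solution. For a warm start, this means that components which vanish at the solution may be as small as centrality permits without weakening the bound.
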